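# Decomposing Non-Orthogonal Tensors at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the rank-one terms of an order-three tensor from a copy corrupted by arbitrary noise. For orthogonal components, polynomial-time algorithms tolerate noise whose unfoldings have constant spectral norm. For components that are only linearly independent, known guarantees lose powers of the rank or require a whitening matrix as side information. We remove both restrictions. If two factor matrices have unit columns and condition numbers $\kappa_1,\kappa_2$, and the third has smallest singular value $\gamma$, we recover every term in polynomial time at noise level of order $\gamma/(\kappa_1\kappa_2)$. The noise is measured in a norm no larger than the spectral norm of any unfolding. Above this level, up to an absolute constant, recovery is impossible in the worst case. Under Gaussian noise in dimension $d$, up to $d$ well-conditioned components are recovered at signal strength of order $d^{3/4}$, the level known for a single component.

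## 1. Introduction

Many learning problems, including the estimation of mixtures, topic models and independent components, reduce to splitting a tensor into rank-one terms (Anandkumar et al., 2014a). The tensor is estimated from data, so one observes

$$\mathcal T=\sum_{i=1}^r a_i\otimes b_i\otimes c_i+\mathcal E\in\mathbb R^{d\times d\times d}.\tag{1}$$

The amount of noise $\mathcal E$ that an algorithm tolerates determines its sample complexity and its robustness to misspecification.

When $\mathcal E=0$ and the components of each mode are linearly independent, Jennrich's algorithm finds the terms (Harshman, 1970; Leurgans et al., 1993). Its robust analyses allow inverse-polynomial noise (Goyal et al., 2014; Bhaskara et al., 2014a), since they rely on eigenvalue gaps that shrink with $r$. The robust form of Kruskal's uniqueness theorem also loses polynomial factors (Bhaskara et al., 2014b).

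Much more is known for orthogonal components. Their perturbation theory involves neither the rank nor the dimension (Auddy & Yuan, 2023). Ma et al. (2016) recover them in polynomial time when an unfolding of $\mathcal E$ has small constant spectral norm. Faster spectral methods followed for tensors of order four (Schramm & Steurer, 2017; Hopkins et al., 2019).

At order three, the usual route from the general case to the orthogonal one is whitening. It requires accurate second-moment matrices in addition to the tensor (Anandkumar et al., 2014a; Arora et al., 2017). Wang & Anandkumar (2016, Appendix B) observe that the standard analysis of whitening by a random slice fails to match their noise condition for orthogonal tensors. Alternating methods avoid whitening, but their global guarantees require correlations that vanish as the dimension or rank grows (Anandkumar et al., 2014b; Sharan & Valiant, 2017). To our knowledge, the following question has remained open.

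*Given only $\mathcal T$, can linearly independent components be recovered in polynomial time at a noise level independent of the rank and the dimension, and what is the largest such level?*

**Key contributions:** We answer both parts.

1. We prove a perturbation theorem for non-orthogonal decompositions with no dependence on the rank or the dimension. Its noise threshold is optimal up to an absolute constant (§3.2.1).
2. We attain this threshold in polynomial time, with the noise measured in a semidefinite relaxation of the tensor spectral norm. The threshold is optimal for that norm too. The exponent of the running time does not depend on the conditioning, and the rank need not be known (§3.2.2).
3. For Gaussian noise and bounded condition numbers, we extend the rank-one signal requirement and error rate to every rank $r\le d$ (§3.2.3).

The closest work is that of Ma et al. (2016). From it we take the rounding of pseudo-moments by a Gaussian contraction under a spectral bound, and the use of constraints to exclude components already found. Their rounding needs the components, or their images under a known polynomial map, to be nearly orthonormal. We instead learn a suitable metric from the relaxation, using the optimality condition for D-optimal designs (Kiefer & Wolfowitz, 1960). The idea of searching for rank-one combinations of slices is classical (De Lathauwer, 2006).

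## 2. Notations and Background

We write $[n]=\{1,\dots,n\}$. On vectors $\|\cdot\|$ is the Euclidean norm, and on matrices it is the operator norm. The letter $K$ denotes an absolute constant that may change between occurrences. For unit vectors $u,v$, set $P_u=I-uu^\top$ and

$$\sin(u,v)=\|P_uv\|=\|uu^\top-vv^\top\|_F/\sqrt2 .$$

If $A$ has linearly independent columns $a_i$, the *dual vectors* $a_i^*$ are the rows of its pseudoinverse $A^+$. They satisfy $\langle a_i^*,a_j\rangle=\mathbf 1_{i=j}$ and $\|a_i^*\|\le1/\sigma_{\min}(A)$.

### 2.1 Tensor Notations and Norms

**Contractions:** We identify a tensor with its trilinear form. Thus $\mathcal T(x,y,\cdot)$ is a vector and $\mathcal T(\cdot,\cdot,z)$ is a matrix. The three *unfoldings* are the $d\times d^2$ matrices obtained by merging two indices.

**Spectral norm:** $\|\mathcal E\|$ is the maximum of $\mathcal E(x,y,z)$ over unit vectors.

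**Relaxed spectral norm:** $\|\mathcal E\|_{\rm sos}$ is the least $\varepsilon\ge0$ for which the polynomial $\varepsilon^2\|p\|^2\|q\|^2-\|\mathcal E(p,q,\cdot)\|^2$ is a sum of squares. It is at least $\|\mathcal E\|$ and at most the operator norm of each unfolding (Lemma A.1).

### 2.2 Sums of Squares

Let $\mathcal A$ be a system of polynomial constraints $g_k=0$ and $h_l\ge0$. We write $f\preceq f'$ if

$$f'-f=s_0+\sum_l s_lh_l+\sum_k t_kg_k,$$

where $s_0$ and the $s_l$ are sums of squares, the $t_k$ are polynomials, and each summand has degree at most $\ell$. Such inequalities can be added, chained, and multiplied by sums of squares. Our derivations use a bounded number of successive multiplications, so one even absolute constant $\ell$ suffices throughout. For vectors of polynomials $p,q$ and a fixed matrix $L$, we freely use

$$\langle p,q\rangle^2\preceq\|p\|^2\|q\|^2,\qquad\|p+q\|^2\preceq2\|p\|^2+2\|q\|^2,\qquad\|Lp\|^2\preceq\|L\|^2\|p\|^2 .$$

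A *pseudo-expectation satisfying $\mathcal A$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ whenever $0\preceq f$. These functionals obey the Cauchy–Schwarz inequality and include evaluation at any real solution of $\mathcal A$. They form the feasible set of a semidefinite program of polynomial size. As is customary, we treat convex programs and eigenvector computations as solved exactly.

## 3. Model & Main Results

### 3.1 Non-Orthogonal Low-Rank Model

Write (1) as $\mathcal T=\mathcal S+\mathcal E$, and let $A,B,C$ have columns $a_i,b_i,c_i$. We take $a_i,b_i$ of unit length, so that $\|c_i\|$ is the weight of the $i$th term.

**Assumption 3.1.** For some $\alpha,\beta,\gamma>0$, the $r$ singular values of $A$ lie in $[\alpha,\kappa_1\alpha]$, those of $B$ lie in $[\beta,\kappa_2\beta]$, and those of $C$ lie in $[\gamma,\infty)$.

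No upper bound is placed on $C$, so the weights may differ by arbitrary factors.

**Definition 3.2.** A list of triples $(\hat a_i,\hat b_i,\hat c_i)$ is *$\eta$-accurate* for $\mathcal S$ if it has $r$ entries and, after a permutation and sign changes that preserve each rank-one term,

$$\|\hat a_i-a_i\|\le\frac{K\eta\|c_i^*\|}{\beta},\qquad\|\hat b_i-b_i\|\le\frac{K\eta\|c_i^*\|}{\alpha},\qquad\|\hat c_i-c_i\|\le\frac{K\eta\|c_i\|\|c_i^*\|}{\alpha\beta}$$

for every $i$.

To interpret these bounds, let $\bar\gamma$ be the smallest singular value of $C$ after its columns are normalized. Then $\|c_i^*\|\le1/(\bar\gamma\|c_i\|)$, so each rank-one term has Frobenius error at most $K\eta/(\alpha\beta\bar\gamma)$.

### 3.2 The Noise Threshold

Below, $\varepsilon_0>0$ is a sufficiently small absolute constant.

#### 3.2.1 Stability of the Decomposition

We first set computation aside.

**Theorem 3.3.** Let $\mathcal S,\mathcal S'$ satisfy Assumption 3.1 with the same parameters and possibly different ranks. Suppose $\|\mathcal S-\mathcal S'\|\le\eta$, where $0<\eta\le\varepsilon_0\gamma/(\kappa_1\kappa_2)$. Then the ranks agree, and the terms of $\mathcal S'$ are $\eta$-accurate for $\mathcal S$.

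*Proof.* See Appendix B.2.

The threshold has the right order for every pair of condition numbers.

**Theorem 3.4.** For all $\kappa_1,\kappa_2\ge4$ and $\gamma>0$, there are tensors $\mathcal S,\mathcal S'$ of equal size and rank, satisfying Assumption 3.1 with $\alpha=\beta=1/2$, such that

$$\|\mathcal S-\mathcal S'\|\le\|\mathcal S-\mathcal S'\|_{\rm sos}\le\frac{48\gamma}{\kappa_1\kappa_2},$$

while some term of $\mathcal S$ is at Frobenius distance at least $\gamma$ from every term of $\mathcal S'$.

*Proof.* See Appendix B.3.

At this noise level the observation $\mathcal T=\mathcal S$ is consistent with both tensors. No estimator can therefore guarantee error below $\gamma/2$ for all terms.

#### 3.2.2 Recovery in Polynomial Time

Our main result reaches the same threshold efficiently.

**Theorem 3.5.** Let $\mathcal S$ satisfy Assumption 3.1, and let $\mathcal E$ be any tensor with

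$$\|\mathcal E\|_{\rm sos}\le\varepsilon\le\frac{\varepsilon_0\gamma}{\kappa_1\kappa_2},\qquad\|\mathcal E\|\le\eta,\qquad0<\eta\le\varepsilon .$$

Given $\mathcal T,\alpha,\beta,\gamma,\varepsilon,\eta$, Algorithms 1 and 2 return an $\eta$-accurate list with probability one. In expectation they solve at most $(2d)^K\log(2\|C\|/\eta)$ convex programs and eigenvector problems, each of size at most $(2d)^K$.

*Proof.* See Appendices B.4 and B.5.

One may always take $\eta=\varepsilon$. In particular, it suffices that a single unfolding of $\mathcal E$ has operator norm at most $\varepsilon_0\gamma/(\kappa_1\kappa_2)$.

#### 3.2.3 Gaussian Noise

For random noise the two norms have different orders. The larger sets the signal requirement and the smaller sets the error.

**Corollary 3.6.** Let $\mathcal S$ satisfy Assumption 3.1 with $\gamma\ge K\kappa_1\kappa_2d^{3/4}$, and let $\mathcal E$ have independent standard Gaussian entries. With probability at least $1-2e^{-d}$, Theorem 3.5 applies with $\eta=O(\sqrt d)$.

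*Proof.* See Appendix B.6.

Suppose the three normalized factor matrices have bounded condition numbers. Then, for every $r\le d$, weights at least a constant times $d^{3/4}$ suffice, and the directions of the $i$th term are estimated within $O(\sqrt d/\|c_i\|)$. This is the minimax rate already for $r=1$ (Zhang & Xia, 2018). The exponent $3/4$ is the best known in polynomial time for $r=1$ (Hopkins et al., 2015), and sum-of-squares lower bounds suggest that it cannot be reduced (Hopkins et al., 2017). For the same reason, Theorem 3.5 is not expected to hold under a bound on $\|\mathcal E\|$ alone.

### 3.3 A Self-Whitening Decomposition Algorithm

Rescale so that $\gamma=1$. The slice $\mathcal T(\cdot,\cdot,c_i^*)$ is then within $\varepsilon$ of $a_ib_i^\top$ in operator norm. We therefore consider the following system in vectors $x,y,z$ and a $d\times d$ slack matrix $F$, where $D$ abbreviates $xy^\top-\mathcal T(\cdot,\cdot,z)$:

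$$\mathcal A_0:\qquad\|x\|^2=\|y\|^2=1,\qquad\|z\|^2\le1,\qquad D^\top D+F^\top F=\varepsilon^2I .$$

Each triple $(a_i,b_i,c_i^*)$ extends to a solution, which we call *solution $i$*. The procedure, stated in full in Appendix C, is as follows.

- Among pseudo-expectations that avoid the components already found, we maximize a regularized determinant of $\tilde{\mathbb E}[xx^\top]$. In the resulting metric, some remaining component and its dual vector both have bounded length, whatever the conditioning of $A$.
- A Gaussian contraction in this metric finds that component to constant accuracy, with inverse-polynomial probability.
- We solve the relaxation again near this guess. A test on the new solution accepts only genuine components.
- Small convex programs reduce the error from order $\varepsilon$ to order $\eta$ and supply the third factor.

## 4. Conclusion and Future Work

Linear independence suffices for tensor decomposition at a noise level free of the rank and the dimension. The optimal level is of order $\gamma/(\kappa_1\kappa_2)$, and in the relaxed spectral norm it is attained in polynomial time from the tensor alone.

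Three limitations remain. (i) The exponent of the running time is a large constant, so a practical algorithm is still missing. (ii) The algorithm takes bounds on the noise and on the smallest singular values as input. (iii) The examples of Theorem 3.4 have large rank, and their difference is not small in the unfoldings. A higher threshold may hold at small rank or for noise that is small in all three unfoldings.

## A. Some Key Lemmas

**Lemma A.1.** The function $\|\cdot\|_{\rm sos}$ is a norm. It is at least $\|\cdot\|$ and at most the operator norm of each unfolding, hence at most $\|\cdot\|_F$.

*Proof.* Evaluating the defining polynomial gives the lower bound. Homogeneity is clear. The triangle inequality follows from $\|u+v\|^2\preceq(1+t)\|u\|^2+(1+1/t)\|v\|^2$ by optimizing over $t>0$.

Let $E_1,E_2,E_3$ be the unfoldings. The identity $\mathcal E(p,q,\cdot)=E_3(p\otimes q)$ handles $E_3$. For $E_1$,

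$$\|\mathcal E(p,q,\cdot)\|^2\preceq\|\mathcal E(p,\cdot,\cdot)\|_F^2\|q\|^2\preceq\|E_1\|^2\|p\|^2\|q\|^2 .$$

The case of $E_2$ is symmetric. ∎

**Lemma A.2** (Gaussian matrix series). Let $X=\sum_kg_kX_k$, where the $X_k$ are fixed $n\times n$ matrices and the $g_k$ are independent standard Gaussians. Put

$$\sigma^2=\max\Big\{\Big\|\sum_kX_kX_k^\top\Big\|,\Big\|\sum_kX_k^\top X_k\Big\|\Big\},\qquad v^2=\Big\|\sum_k\operatorname{vec}(X_k)\operatorname{vec}(X_k)^\top\Big\| .$$

Then (i) $\mathbb E\|X\|\le\sigma\sqrt{2\log2n}$ (Tropp, 2015, Theorem 4.1.1), and (ii) $\mathbb E\|X\|\le K(\sigma+v(\log2n)^{3/2})$ (Bandeira et al., 2023).

## B. Proofs of the Main Results

All statements except Corollary 3.6 are invariant under scaling, so in their proofs we take $\gamma=1$. Put

$$\delta=\frac{\varepsilon}{\alpha\beta},\qquad\theta=41\delta,\qquad\delta_i=\frac{\eta\|c_i^*\|}{\alpha\beta}\le\delta .$$

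Unit columns give $\alpha,\beta\le1\le\|A\|,\|B\|$, and hence

$$\varepsilon\le\delta\le\delta\|A\|\|B\|\le\varepsilon_0 .$$

For $i\ne j$ we have $\sin(a_i,a_j)=\|a_j-\langle a_i,a_j\rangle a_i\|\ge\alpha$. Since $\|c_i\|\|c_i^*\|\ge1$, we also have $\eta/(\alpha\beta)\le\delta_i\|c_i\|$.

For unit vectors $u,v$, define the polynomial

$$\Delta_{u,v}=\frac{\|P_ux\|^2}{\alpha^2}+\frac{\|P_vy\|^2}{\beta^2},\qquad\Delta_i=\Delta_{a_i,b_i}.$$

Under $\|x\|^2=1$ we have $2\|P_ux\|^2=\|xx^\top-uu^\top\|_F^2$. Consequently

$$\|P_ux\|^2\preceq2\|P_vx\|^2+2\sin^2(u,v),\qquad\sin^2(u,v)\preceq2\|P_ux\|^2+2\|P_vx\|^2,\tag{2}$$

and the same holds for $y$.

### B.1 Localization of the solutions

The noise enters the localization argument only through the next lemma.

**Lemma B.1.** Let $L,M$ be matrices such that, for every $j$, either $La_j=0$ or $Mb_j=0$. Under $\mathcal A_0$,

$$\|Lx\|^2\|My\|^2\preceq4\varepsilon^2\|L\|^2\|M\|^2 .$$

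*Proof.* We may assume $\|L\|=\|M\|=1$. Put $p=L^\top Lx$, $q=M^\top My$ and $f=\|Lx\|^2\|My\|^2$. The hypothesis gives $\mathcal S(p,q,z)=0$, so

$$f=p^\top xy^\top q=p^\top Dq+\mathcal E(p,q,z).$$

The constraint on $D$ gives $(p^\top Dq)^2\preceq\|p\|^2\|Dq\|^2\preceq\varepsilon^2\|p\|^2\|q\|^2$. The constraint on $z$ gives $\mathcal E(p,q,z)^2\preceq\|\mathcal E(p,q,\cdot)\|^2\preceq\varepsilon^2\|p\|^2\|q\|^2$. Since $\|p\|^2\|q\|^2\preceq f$, we obtain $f^2\preceq4\varepsilon^2f$. Therefore

$$8\varepsilon^2f\preceq f^2+16\varepsilon^4\preceq4\varepsilon^2f+16\varepsilon^4,$$

which is the claim. ∎

Set $\xi=A^+x$, $\psi=B^+y$, $\zeta_i=\xi_i\psi_i$ and $\omega_i=10\zeta_i^4$. The polynomial $\omega_i$ serves as an indicator that $(x,y)$ is near the $i$th component.

**Lemma B.2.** Under $\mathcal A_0$, we have $\xi_i^2\preceq7$ for each $i$, and

$$1\preceq\sum_i\omega_i\preceq90,\qquad\sum_i\omega_i\Delta_i\preceq\theta^2 .$$

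*Proof.* **Off-diagonal entries:** Let $Y$ be $\xi\psi^\top$ with its diagonal set to zero. For $I\subseteq[r]$, apply Lemma B.1 to the rows of $A^+$ indexed by $I$ and the rows of $B^+$ indexed by its complement. This gives $\sum_{i\in I,j\notin I}\xi_i^2\psi_j^2\preceq4\delta^2$. Averaging over all $I$ yields $\|Y\|_F^2\preceq16\delta^2$.

**Size of $\zeta$:** Write $xy^\top=N+R$, where $N=A\operatorname{diag}(\zeta)B^\top$ and

$$R=AYB^\top+(I-AA^+)xy^\top+AA^+xy^\top(I-BB^+).$$

These three summands are mutually orthogonal, and Lemma B.1 applies to the last two. Thus

$$\|R\|_F^2\preceq16\delta^2\|A\|^2\|B\|^2+8\varepsilon^2\le24\varepsilon_0^2 .$$

As $\|xy^\top\|_F^2=1$, it follows that $\frac12-24\varepsilon_0^2\preceq\|N\|_F^2\preceq2+48\varepsilon_0^2$. Moreover, $\zeta_i\zeta_j=Y_{ij}Y_{ji}$ for $i\ne j$, so

$$\|N\|_F^2-\|\zeta\|^2=\sum_{i\ne j}\langle a_i,a_j\rangle\langle b_i,b_j\rangle Y_{ij}Y_{ji}.$$

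The right side lies between $-\|Y\|_F^2$ and $\|Y\|_F^2$ in the order $\preceq$. For small $\varepsilon_0$ we conclude that $\frac13\preceq\|\zeta\|^2\preceq3$. Finally,

$$0\preceq\|\zeta\|^4-\sum_i\zeta_i^4=\sum_{i\ne j}Y_{ij}^2Y_{ji}^2\preceq\|Y\|_F^4\preceq256\delta^4,$$

which gives $\frac1{10}\preceq\sum_i\zeta_i^4\preceq9$.

**Distance to a component:** Apply Lemma B.1 with $L=a_i^{*\top}$ and $M=I-b_ib_i^{*\top}$, noting that $\|M\|\le2/\beta$. We get $\|\xi_iy-\zeta_ib_i\|^2\preceq16\delta^2$. Hence $\xi_i^2\preceq2\zeta_i^2+32\delta^2\preceq7$, and symmetrically $\psi_i^2\preceq7$.

With $L=P_{a_i}$ and $M=b_i^{*\top}$, the same lemma gives $\psi_i^2\|P_{a_i}x\|^2\preceq4\delta^2\alpha^2$. Symmetrically, $\xi_i^2\|P_{b_i}y\|^2\preceq4\delta^2\beta^2$. Therefore $\zeta_i^2\Delta_i\preceq56\delta^2$, and

$$\sum_i\omega_i\Delta_i\preceq560\delta^2\|\zeta\|^2\preceq1680\delta^2\le\theta^2.\qquad∎$$

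We can now prove inequalities by checking them near each component separately.

**Lemma B.3.** Let $\mathcal A\supseteq\mathcal A_0$ and $J\subseteq[r]$, and suppose that $2\theta^2\preceq\Delta_i$ under $\mathcal A$ for every $i\notin J$. Let $f,s$ be sums of squares and let $t\ge0$. If $f\preceq s+t\Delta_j$ for every $j\in J$, then $f\preceq180s+2t\theta^2$.

*Proof.* We have $2\theta^2\sum_{i\notin J}\omega_i\preceq\sum_i\omega_i\Delta_i\preceq\theta^2$. Hence $\frac12\preceq\sum_{j\in J}\omega_j$, and

$$f\preceq2\sum_{j\in J}\omega_jf\preceq2\sum_{j\in J}\omega_j(s+t\Delta_j)\preceq180s+2t\theta^2.\qquad∎$$

### B.2 Proof of Theorem 3.3

Take $\mathcal T=\mathcal S'$ and $\varepsilon=\eta$. At a real solution of $\mathcal A_0$, the proofs of Lemmas B.1 and B.2 are chains of numerical inequalities, and they need only $\|\mathcal E\|\le\varepsilon$.

Each $(a_j',b_j',c_j'^*)$ is such a solution, with $D=0$. By Lemma B.2, some $i$ has $\Delta_i\le\theta^2$ at that point. Distinct $j$ give distinct $i$, because $\sin(a_j',a_k')\ge\alpha>2\theta\alpha$ for $j\neq k$. Thus $r'\le r$, and by symmetry $r'=r$.

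Relabel and choose signs so that $\|a_i'-a_i\|\le\sqrt2\theta\alpha$ and $\|b_i'-b_i\|\le\sqrt2\theta\beta$. Then $\langle b_i,b_i'^*\rangle\ge1/2$. Contracting $\mathcal S-\mathcal S'$ with $(\cdot,b_i'^*,c_i^*)$ gives

$$\|\langle b_i,b_i'^*\rangle a_i-\langle c_i',c_i^*\rangle a_i'\|\le\delta_i\alpha .$$

Applying $P_{a_i'}$ shows $\sin(a_i,a_i')\le2\delta_i\alpha$, so $\|a_i'-a_i\|\le3\delta_i\alpha$. Likewise $\|b_i'-b_i\|\le3\delta_i\beta$. Contracting with $(a_i^*,b_i'^*,\cdot)$ gives

$$\|\langle b_i,b_i'^*\rangle c_i-\langle a_i',a_i^*\rangle c_i'\|\le\eta/(\alpha\beta)\le\delta_i\|c_i\| .$$

Both coefficients are within $3\delta_i$ of $1$, so $\|c_i'-c_i\|\le K\delta_i\|c_i\|$. ∎

### B.3 Proof of Theorem 3.4

Put $s=\kappa_1/4$ and $t=\kappa_2/4$. Let $e_0,\dots,e_n$ be orthonormal, and set $f=n^{-1/2}\sum_{j\ge1}e_j$ and $\Pi=\sum_{j\ge1}e_je_j^\top$. Define

$$\mathcal U=\sum_{j\ge1}e_j^{\otimes3}+\Big(e_0+\frac fs\Big)\otimes\Big(e_0+\frac ft\Big)\otimes e_0,$$

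$$\mathcal V=\sum_{j\ge1}\Big(e_j+\frac{se_0}{\sqrt n}\Big)\otimes\Big(e_j+\frac{te_0}{\sqrt n}\Big)\otimes\Big(e_j+\frac{e_0}{st}\Big).$$

Normalize the first two factors and move their lengths into the third.

For $\mathcal U$, the Gram matrix of the first factor has eigenvalues within $(1+s^2)^{-1/2}\le2^{-1/2}$ of $1$. For $\mathcal V$, the singular values of the first factor lie in $[(1+s^2/n)^{-1/2},(1+s^2)^{1/2}]$. For large $n$, both factors therefore have singular values in $[1/2,2s]$. The second factors are analogous, and the third factors have singular values at least $1$. So Assumption 3.1 holds.

Expanding,

$$\mathcal V-\mathcal U=\frac s{\sqrt n}\sum_{j\ge1}e_0\otimes e_j\otimes e_j+\frac t{\sqrt n}\sum_{j\ge1}e_j\otimes e_0\otimes e_j+\frac{st}{\sqrt n}\,e_0\otimes e_0\otimes f+\frac1{st}(\Pi-ff^\top)\otimes e_0 .$$

Without their coefficients, the four tensors have contractions with $(p,q,\cdot)$ of squared lengths $p_0^2\|\Pi q\|^2$, $q_0^2\|\Pi p\|^2$, $p_0^2q_0^2$ and $(p^\top(\Pi-ff^\top)q)^2$. Each is $\preceq\|p\|^2\|q\|^2$. Thus $\|\mathcal V-\mathcal U\|_{\rm sos}\le3/(2st)$ for large $n$.

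Take the direct sums $\mathcal S=\mathcal U\oplus\mathcal V$ and $\mathcal S'=\mathcal V\oplus\mathcal U$. Both have rank $2n+1$, and $\|\mathcal S-\mathcal S'\|_{\rm sos}\le3/(st)=48/(\kappa_1\kappa_2)$.

All terms have Frobenius norm at least $1$. The last term of the block $\mathcal U$ in $\mathcal S$ has inner product $O_{s,t}(1/n)$ with every term of $\mathcal S'$. Its distance from each of them exceeds $1$ for large $n$. ∎

### B.4 Locating the components

We show that Algorithm 1 maintains the following invariant. For some $J\subseteq[r]$, its list consists of exactly one pair $(\hat a,\hat b)$ for each $i\notin J$, and this pair satisfies

$$\sin(\hat a,a_i)\le27\theta\alpha,\qquad\sin(\hat b,b_i)\le27\theta\beta.\tag{3}$$

The invariant holds initially with $J=[r]$. Assume it at the start of a pass.

**Excluding known components:** For $j\in J$ and a listed $\hat a$, we have $\sin(\hat a,a_j)\ge\alpha-27\theta\alpha\ge\alpha/2$. So solution $j$ satisfies the system $\mathcal A$ of step 1.

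For $i\notin J$, the added constraint together with (2) and (3) gives $\Delta_i\succeq\frac18-729\theta^2\ge2\theta^2$. Lemma B.3 therefore applies to $\mathcal A$ and $J$. If $J$ is empty, it gives $1\preceq0$. Hence the algorithm stops exactly when $J$ is empty.

**Correctness of the test:** Suppose step 5 accepts $(\hat a,\hat b)$, and let

$$\nu=\min_{j\in J}\Big(\frac{\sin^2(\hat a,a_j)}{\alpha^2}+\frac{\sin^2(\hat b,b_j)}{\beta^2}\Big).$$

By (2), $\nu\preceq2\Delta_{\hat a,\hat b}+2\Delta_j$ for all $j\in J$. Lemma B.3 gives $\nu\preceq360\Delta_{\hat a,\hat b}+4\theta^2$. Applying $\tilde{\mathbb E}'$ yields $\nu\le724\theta^2\le(27\theta)^2$, so the invariant is preserved.

It remains to show that a pass accepts with probability at least $(2d)^{-K}$ when $J\ne\emptyset$. We condition on $m=|J|$, an event of probability $1/d$.

**The learned metric:** Let $\Sigma=\tilde{\mathbb E}[xx^\top]$ and $Q=(m\Sigma+\alpha^2I/4)^{-1}$ be as in step 2. Write $\tilde u=Q^{1/2}u$ for any vector $u$. By construction,

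$$\|Q\|\le4/\alpha^2,\qquad\|m\,\tilde{\mathbb E}[\tilde x\tilde x^\top]\|\le1.\tag{4}$$

Mixing $\tilde{\mathbb E}$ with solution $j\in J$ cannot increase the determinant. Differentiating in the mixing weight at zero gives $\|\tilde a_j\|^2\le\operatorname{tr}(Q\Sigma)$.

Let $\Pi$ project onto the orthogonal complement of $\{a_j:j\in J\}$. Then $\|\Pi x\|^2\preceq\alpha^2\Delta_j$ for $j\in J$, so Lemma B.3 gives $\operatorname{tr}(\Pi\Sigma)\le2\alpha^2\theta^2$. The $d-m$ smallest eigenvalues of $\Sigma$ thus sum to at most $2\alpha^2\theta^2$. Each of the other $m$ eigenvalues contributes at most $1/m$ to $\operatorname{tr}(Q\Sigma)$. Therefore

$$\|\tilde a_j\|^2\le1+8\theta^2\le2\qquad(j\in J).\tag{5}$$

For $j\in J$, write $x=\tau_ja_j+n_j$ with $\tau_j=\langle a_j,x\rangle$ and $n_j=P_{a_j}x$. Then $\tau_j^2+\|n_j\|^2=1$, $\|n_j\|^2\preceq\alpha^2\Delta_j$ and $\|\tilde n_j\|^2\preceq4\Delta_j$. It follows that $\|\tilde x\|^2\preceq4+8\Delta_j$ and $\|\xi\|^2\preceq2+2\Delta_j$. By Lemma B.3,

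$$\|\tilde x\|^2\preceq K,\qquad\|\xi\|^2\preceq K.\tag{6}$$

**Choice of a component:** For $j\in J$, put $f_j=\xi_j^2\|\tilde x\tilde x^\top-\tilde a_j\tilde a_j^\top\|_F^2$. Fix $i\in J$. By (5) and (6), $f_j\preceq K\xi_j^2$. Since $\xi_j=\langle a_j^*,n_i\rangle$ for $j\ne i$,

$$\sum_{j\ne i}\xi_j^2\preceq\|A^+n_i\|^2\preceq\Delta_i.\tag{7}$$

For the remaining index we use

$$\tilde x\tilde x^\top-\tilde a_i\tilde a_i^\top=\tilde n_i\tilde x^\top+\tau_i\tilde a_i\tilde n_i^\top-\|n_i\|^2\tilde a_i\tilde a_i^\top .$$

Together with (5), (6) and $\xi_i^2\preceq7$, this gives $f_i\preceq K\Delta_i$. So $\sum_{j\in J}f_j\preceq K\Delta_i$ for every $i\in J$, and Lemma B.3 gives $\sum_{j\in J}f_j\preceq K\theta^2$.

Let $p_j=\tilde{\mathbb E}\xi_j^2$. We have shown that $\sum_{j\in J}(p_j+\theta^{-2}\tilde{\mathbb E}f_j)\le K$. From now on, fix $j\in J$ with

$$mp_j\le K,\qquad m\,\tilde{\mathbb E}f_j\le K\theta^2.\tag{8}$$

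Set $h=Q^{-1/2}a_j^*$. Then $\langle h,\tilde x\rangle=\xi_j$, $\langle h,\tilde a_j\rangle=1$ and $\|h\|^2\le mp_j+\frac14$. By (5), $\|h\|^2\ge\frac12$. Hence, for an absolute constant $K_0\ge1$,

$$mp_j\ge\tfrac14,\qquad\tfrac12\le\|h\|^2\le K_0,\qquad\|\tilde a_j\|^2\ge1/K_0.\tag{9}$$

The constant in step 4 is $\rho=1/(8K_0)$. It is unaffected by any further decrease of $\varepsilon_0$.

**Gaussian rounding:** Recall from step 3 that $\Phi(G)=m\,\tilde{\mathbb E}[(\tilde x^\top G\tilde x)\tilde x\tilde x^\top]$. By Cauchy–Schwarz and (8),

$$\|\Phi(hh^\top)-mp_j\tilde a_j\tilde a_j^\top\|_F\le m\sqrt{p_j\,\tilde{\mathbb E}f_j}\le K\theta .$$

Put $H=hh^\top/\|h\|^2$ and $u=\tilde a_j/\|\tilde a_j\|$. By (9), $\|\Phi(H)-\lambda uu^\top\|\le K\theta$ for some $\lambda\ge1/(4K_0^2)$.

Now write $\Phi(G)=\sum_{k,l}G_{kl}\Phi_{kl}$ with symmetric matrices $\Phi_{kl}$. For a unit vector $v$, Cauchy–Schwarz and (4) give $\|\Phi_{kl}v\|^2\le m\,\tilde{\mathbb E}[\tilde x_k^2\tilde x_l^2\langle v,\tilde x\rangle^2]$. Summing, and using (6) and then (4),

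$$\sum_{k,l}\|\Phi_{kl}v\|^2\le m\,\tilde{\mathbb E}[\|\tilde x\|^4\langle v,\tilde x\rangle^2]\le K .$$

Lemma A.2(i) yields $\mathbb E\|\Phi(G)\|\le K\sqrt{\log2d}$.

Since $\|H\|_F=1$, we can write $G=gH+G'$ with $g$ standard Gaussian and independent of $G'$. Jensen's and Markov's inequalities give $\|\Phi(G')\|\le K\sqrt{\log2d}$ with probability at least $1/2$. For any constant $K_1\ge1$, the independent event $g\ge K_1\sqrt{\log2d}$ has probability $(2d)^{-O(K_1^2)}$. On both events,

$$\|\Phi(G)/g-\lambda uu^\top\|\le K(\theta+1/K_1)\le\rho\lambda/2,$$

once $K_1$ is large and $\varepsilon_0$ is small. The top eigenvalue of $\Phi(G)/g$ is then at least $\lambda/2$. Applying $P_u$ to the equation for its eigenvector $w$ gives $\sin(w,u)\le\rho$.

**Isolating the component:** Suppose $\sin(w,u)\le\rho$. By (5) and (9),

$$\|P_w\tilde a_j\|^2\le2\rho^2,\qquad\langle w,\tilde a_j\rangle^2\ge8\rho(1-\rho^2)\ge3\rho .$$

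Thus solution $j$ satisfies the system of step 4, which is therefore feasible.

In the identity $1=\langle h,w\rangle\langle w,\tilde a_j\rangle+\langle h,P_w\tilde a_j\rangle$, the last term has absolute value at most $\rho\sqrt{2K_0}\le1/4$. With (5), this gives $|\langle h,w\rangle|\ge1/2$. Since $\xi_j=\langle h,w\rangle\langle w,\tilde x\rangle+\langle h,P_w\tilde x\rangle$, the constraint of step 4 implies

$$\xi_j^2\succeq\tfrac18\langle w,\tilde x\rangle^2-K_0\|P_w\tilde x\|^2=\tfrac18\big(\langle w,\tilde x\rangle^2-\|P_w\tilde x\|^2/\rho\big)\succeq\rho/8 .$$

The derivation of (7) is valid for every $i\in[r]$. So $\Delta_i\succeq\rho/8\ge2\theta^2$ for all $i\ne j$, and Lemma B.3 with the set $\{j\}$ gives $\Delta_j\preceq2\theta^2$.

The eigenvectors chosen in step 5 minimize $\tilde{\mathbb E}'\Delta_{\hat a,\hat b}$ over pairs of unit vectors. This value is thus at most $\tilde{\mathbb E}'\Delta_j\le2\theta^2$, and the test accepts.

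Algorithm 1 therefore ends after an expected $(2d)^K$ passes, with one pair satisfying (3) for each $i\in[r]$.

### B.5 Refinement

Fix a pair returned by Algorithm 1 and its index $i$. Choose the signs of $a_i,b_i$, absorbing the changes into $c_i$, so that

$$\|\hat a-a_i\|\le\mu\alpha,\qquad\|\hat b-b_i\|\le\mu\beta,\qquad\mu\le1/16\tag{10}$$

holds with $\mu=39\theta$.

**Estimation of $a_i$ and $b_i$:** Assume (10). The point $(z,u,v)=(c_i^*,a_i-\hat a,b_i-\hat b)$ is feasible in step 1 of Algorithm 2, so $V\le\mu^2\alpha\beta+2\eta\|c_i^*\|$. Hence

$$\mu'\le4\mu^2+4\delta_i\le\mu/4+4\delta_i\le1/16 .$$

At the minimizer, put $x=\hat a+u$ and $y=\hat b+v$. Since $\|\mathcal E(\cdot,\cdot,z)\|\le\eta\|z\|$,

$$\|xy^\top-\mathcal S(\cdot,\cdot,z)\|\le V+\mu^2\alpha\beta=\mu'\alpha\beta/2.\tag{11}$$

Multiplying by $P_{a_i}$ on the left and $b_i^*$ on the right removes the signal term. This leaves $|\langle y,b_i^*\rangle|\,\|P_{a_i}x\|\le\mu'\alpha/2$.

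We have $\|x-a_i\|\le2\mu\alpha$ and $\|y-b_i\|\le2\mu\beta$. So each of $\langle y,b_i^*\rangle$, $\langle x,a_i^*\rangle$, $\langle x,a_i\rangle$ and $\|x\|$ is at least $7/8$. Thus

$$\Big\|\frac x{\|x\|}-a_i\Big\|\le\sqrt2\,\frac{\|P_{a_i}x\|}{\|x\|}\le\mu'\alpha .$$

The bound for $y$ is symmetric, so each update preserves (10).

Contracting (11) with $a_i^*$ and $b_i^*$ gives $\langle c_i,z\rangle\ge1/2$. Therefore $\mu'\ge2V\ge2\eta\|z\|\ge\eta/\|c_i\|$. Each update at least halves $\mu$, so there are at most $\log_2(\|c_i\|/\eta)$ updates. At termination, $\mu/2<\mu'\le\mu/4+4\delta_i$, and hence $\mu<16\delta_i$. This proves the first two bounds of Definition 3.2.

**Estimation of $c_i$:** The vector $a_i^*/\langle a_i^*,\hat a\rangle$ is feasible in step 3. The minimum there is thus at most $2(\mu\beta\|c_i\|+\eta/\alpha)$. For the minimizer $p$, splitting $b_i^*$ along $\hat b$ gives

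$$\langle b_i^*,\hat b\rangle\hat c=\langle p,a_i\rangle c_i+\mathcal E(p,b_i^*,\cdot)-\mathcal T(p,P_{\hat b}b_i^*,\cdot).$$

The last two terms have total length at most $4\eta/(\alpha\beta)+2\mu\|c_i\|\le36\delta_i\|c_i\|$. Also $|\langle b_i^*,\hat b\rangle-1|\le\mu$ and $|\langle p,a_i\rangle-1|\le2\mu$. Hence $\|\hat c-c_i\|\le K\delta_i\|c_i\|$, which completes the proof of Theorem 3.5. ∎

### B.6 Proof of Corollary 3.6

Let $G_1,\dots,G_d$ be the slices of $\mathcal E$ along the third mode, and let $G'$ be an independent copy of $G$. Put $W(G,G')=\sum_kG_k\otimes G_k'^\top$. Then

$$\|\mathcal E(p,q,\cdot)\|^2=(p\otimes q)^\top W(G,G)(q\otimes p).$$

Since $q\otimes p$ is a fixed permutation of $p\otimes q$, we get $\|\mathcal E\|_{\rm sos}^2\le\|W(G,G)\|$.

The mean of $W(G,G)$ is $d$ times a permutation matrix. Jensen's inequality and the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$ give

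$$\mathbb E\|W(G,G)\|\le d+\mathbb E\|W(G,G)-W(G',G')\|\le d+2\,\mathbb E\|W(G,G')\| .$$

Let $U$ be the largest operator norm of an unfolding of $G'$, so that $\mathbb EU\le Kd$. Conditionally on $G'$, the matrix $W(G,G')$ is a Gaussian series with $\sigma\le\sqrt d\,U$ and $v\le U$. Lemma A.2(ii) gives $\mathbb E\|W(G,G')\|\le Kd^{3/2}$. Hence $\mathbb E\|\mathcal E\|_{\rm sos}\le Kd^{3/4}$.

The standard net argument gives $\mathbb E\|\mathcal E\|\le K\sqrt d$. By Lemma A.1, both norms are $1$-Lipschitz with respect to $\|\cdot\|_F$. By Gaussian concentration, each exceeds its mean by $\sqrt{2d}$ with probability at most $e^{-d}$. Theorem 3.5 then applies with $\varepsilon=Kd^{3/4}$ and $\eta=K\sqrt d$. ∎

## C. Algorithms

First divide $\mathcal T,\varepsilon,\eta$ by $\gamma$ and set $\theta=41\varepsilon/(\alpha\beta)$. Run Algorithm 1, apply Algorithm 2 to each pair it returns, and multiply each $\hat c$ by $\gamma$. The absolute constant $\rho$ is fixed after (9).

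**Algorithm 1: Locating the Components.** Start with an empty list and repeat the following pass.

1. Form $\mathcal A$ by adding to $\mathcal A_0$ the constraint $\|P_{\hat a}x\|^2\ge\alpha^2/4$ for every listed pair $(\hat a,\hat b)$. If no pseudo-expectation satisfies $\mathcal A$, return the list.
2. Draw $m$ uniformly from $[d]$. Find $\tilde{\mathbb E}$ satisfying $\mathcal A$ that maximizes $\log\det(m\,\tilde{\mathbb E}[xx^\top]+\alpha^2I/4)$. Let $Q$ be the inverse of this matrix, and put $\tilde x=Q^{1/2}x$.
3. Draw a $d\times d$ standard Gaussian matrix $G$. Let $w$ be a unit eigenvector for the largest eigenvalue of $\Phi(G)=m\,\tilde{\mathbb E}[(\tilde x^\top G\tilde x)\tilde x\tilde x^\top]$.
4. Find $\tilde{\mathbb E}'$ satisfying $\mathcal A$ and $\langle w,\tilde x\rangle^2\ge\rho+\|P_w\tilde x\|^2/\rho$. If there is none, begin a new pass.
5. Let $\hat a,\hat b$ be top unit eigenvectors of $\tilde{\mathbb E}'[xx^\top]$ and $\tilde{\mathbb E}'[yy^\top]$. Add the pair to the list if
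$$\tilde{\mathbb E}'\big[\|P_{\hat a}x\|^2/\alpha^2+\|P_{\hat b}y\|^2/\beta^2\big]\le2\theta^2 .$$

**Algorithm 2: Refining One Component.** Start with a pair $(\hat a,\hat b)$ and $\mu=39\theta$.

1. Over $z\in\mathbb R^d$, $\|u\|\le\mu\alpha$ and $\|v\|\le\mu\beta$, minimize
$$\|\mathcal T(\cdot,\cdot,z)-\hat a\hat b^\top-u\hat b^\top-\hat av^\top\|+\eta\|z\| .$$
Let $V$ be the minimum, and put $\mu'=2V/(\alpha\beta)+2\mu^2$.
2. If $\mu'\le\mu/2$, replace $\hat a,\hat b$ by the normalizations of $\hat a+u,\hat b+v$, replace $\mu$ by $\mu'$, and return to step 1.
3. Find $p$ minimizing $\|P_{\hat b}\,\mathcal T(p,\cdot,\cdot)\|$ subject to $\|p\|\le2/\alpha$ and $\langle p,\hat a\rangle=1$. Return $(\hat a,\hat b,\hat c)$ with $\hat c=\mathcal T(p,\hat b,\cdot)$.
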